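\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,booktabs}
\def\sgn{\operatorname{sign}}
\def\bproof{\noindent {\em Proof.} \hspace{1mm}}
\def\eproof{\hfill \ensuremath{\Box}\medskip}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Fed-batch processes with parallel Haldane pathways:\\
the number of singular arcs and the exact worst-case cost of a wrong choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each local maximum of the growth function gives a singular arc of the minimal time problem for a fed-batch reactor. We prove that a sum of $n$ Haldane functions and any number of Monod functions has at most $n$ maxima, and that $n$ maxima can be placed at arbitrary concentrations. We then suppose that such a sum, with any number of terms, has $k$ maxima in the operating range, all in an interval $[a,b]$ between the target and input concentrations, and that the pump can hold every concentration up to $b$. Regulation at any set-point of $[a,b]$ is then time optimal up to the factor $(1+r^{2k})/(1-r^{2k})$, where $r=(b-a)/(b+a)$. This factor is the best possible. We also compute the smaller best factor when $a$ and $b$ are the extreme maxima, which is the worst-case cost of following the wrong singular arc.
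\end{abstract}

\section{Introduction}

A fed-batch reactor whose biomass is inhibited by its substrate is usually operated by holding the substrate at the concentration where growth is fastest. Rapaport and Dochain \cite{RD} observed that parallel metabolic pathways make this rule ambiguous. The growth function is then a sum of Haldane functions, it may have several maxima, and each maximum carries a singular arc. They investigated numerically which arc should be followed.

Both that work and its continuation \cite{BGM} treat the growth function as a general curve with several peaks. Here we ask what is imposed by the fact that it is a sum of Haldane functions. How many singular arcs can $n$ pathways create, and how much time can be lost by selecting the wrong one?

The answer to the first question is $n$, although the degree of the derivative would allow $2n-1$. Adding uninhibited (Monod) pathways does not raise this bound. The answer to the second question does not depend on the number of pathways. When the pump is large enough and the maxima lie between the target and input concentrations, the worst loss is an explicit function of the number of maxima and of the ratio of the extreme ones. At a fixed ratio it decreases exponentially with the number of maxima. For two arcs whose concentrations differ by a factor two, it is below one percent. The main step is a sharp form of the Schwarz lemma for real maps whose critical points are only known to lie in a given interval.

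Section \ref{sec-model} gives the model, the assumptions and the related literature. The singular arcs are counted in Section \ref{sec-count}. Section \ref{sec-prescribed} constructs growth functions with prescribed arcs, and Section \ref{sec-variation} uses them to bound the variation of the growth function. The loss of time is computed in Section \ref{sec-loss}, and Section \ref{sec-conclusion} concludes.

\section{The model}
\label{sec-model}

As in \cite{RD}, the pathways have a common yield, normalized to one. The substrate concentration $S$, the biomass concentration $X$ and the volume $V\le V_{max}$ obey
\begin{equation}\label{dyn}
\dot S=-\mu(S)X+\frac QV(S_{in}-S),\qquad \dot X=\mu(S)X-\frac QVX,\qquad \dot V=Q,
\end{equation}
with a measurable control $Q\in[0,Q_{max}]$. The initial state satisfies $0<S_{ref}\le S_0<S_{in}$, $X_0>0$ and $0<V_0\le V_{max}$. We write $T^\star$ for the minimal time needed to reach the target $\{S\le S_{ref},\,V=V_{max}\}$. The quantity $M_0=V(X+S-S_{in})$ is constant and may have either sign. The variable $Z=V(S_{in}-S)$ satisfies
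\begin{equation}\label{clock}
\dot Z=\mu(S)(M_0+Z),\qquad M_0+Z=VX>0,
\end{equation}
and $S$ remains in $(0,S_{in})$.

\head{Assumption 1.} The growth function is a sum of $n\ge1$ Haldane functions and $m\ge0$ Monod functions, all with positive parameters:
\begin{equation}\label{mu}
\mu(S)=\sum_{i=1}^{n}\frac{\bar\mu_iS}{K_i+S+S^2/L_i}+\sum_{i=n+1}^{n+m}\frac{\bar\mu_iS}{K_i+S}.
\end{equation}

The next two assumptions are needed only for the statements about trajectories.

\head{Assumption 2.} The set ${\cal M}$ of local maxima of the restriction of $\mu$ to $[0,S_{in}]$ is contained in an interval $[a,b]$ with $S_{ref}<a<b<S_{in}$.

\head{Assumption 3.} $\displaystyle Q_{max}>\mu(S)\Big(\frac{M_0}{S_{in}-S}+V_{max}\Big)$ for every $S\in[0,b]$.

\medskip
Assumption 2 implies that $\mu$ increases on $[0,a]$ and decreases on $[b,S_{in}]$. Assumption 3 is equivalent to the corresponding one in \cite{RD} when $M_0\ge0$ and $a,b\in{\cal M}$. Following \cite[Proposition 2]{RD}, the singular arcs are the segments $S=\bar S$ with $\bar S\in{\cal M}$. To any set-point $\bar S\in[a,b]$, in ${\cal M}$ or not, we associate the feedback
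\begin{equation}\label{feedback}
Q_{\bar S}(S,V)=\left|\begin{array}{ll}
0&\mbox{if } S>\bar S \mbox{ or } V=V_{max},\\
\mu(\bar S)\big(M_0/(S_{in}-\bar S)+V\big)&\mbox{if } S=\bar S \mbox{ and } V<V_{max},\\
Q_{max}&\mbox{if } S<\bar S \mbox{ and } V<V_{max}.
\end{array}\right.
\end{equation}
By Assumption 3, it moves $S$ monotonically towards $\bar S$ and holds it there for as long as the tank is not full. It reaches the target at $(S_{ref},V_{max})$, after a time denoted by $T_{\bar S}$.

Moreno \cite{Moreno} proved that $T_{\bar S}=T^\star$ when ${\cal M}=\{\bar S\}$. For two maxima, it is conjectured in \cite{RD} that one of the two feedbacks is optimal. Bayen, Gajardo and Mairet \cite{BGM}, who allow impulses, identify regions of initial conditions where the first or the second one is. We compare $T_{\bar S}$ directly with $T^\star$, and need no information on the optimal synthesis.

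Two other groups of results are close to ours.
\begin{enumerate}
\item Gabrielov, Novikov and Shapiro \cite{GNS} conjectured that a nonconstant sum $\sum_{i\le n}\zeta_i((x-x_i)^2+y_i^2)^{-\alpha}$ has at most $2n-1$ real critical points when $\alpha\ge1/2$. Duan \cite{Duan} and Oliveira \cite{Oliveira} have proved this for all $\alpha>0$. Proposition 1 below is of the same kind, but is not covered by their statement: the terms of (\ref{mu}) carry a factor $S$, their denominators may have two real roots, and the Monod terms do not enter the bound. When all the denominators have real roots ($L_i\ge4K_i$), the bound of $n$ maxima follows from the classical rule of signs. Both terms of the example in \cite{RD} have non-real roots.
\item Nehari \cite{Nehari} and Heins \cite{Heins} showed that, among the self-maps of the disc with finitely many \emph{given} critical points, a finite Blaschke product has the largest hyperbolic derivative (see also \cite{KR}). Proposition 2 is the real case of their theorem. Propositions 4 and 5 maximize in addition over the positions of the critical points, which to our knowledge is new.
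\end{enumerate}

\section{Study of the number of singular arcs}
\label{sec-count}

We follow the curves of the complex plane along which $\mu$ is real, a device familiar from \cite{EG}. The Haldane form provides a quantity that is monotonic along them.

\head{Proposition 1.} Under Assumption 1, $\mu$ has at most $n$ local maxima in $(0,\infty)$, whatever the value of $m$. Its derivative has at most $2n$ positive zeros counted with multiplicity, and at most $2n-1$ if $m=0$.

\medskip
\bproof Write the Haldane terms as $a_iz/q_i(z)$, with $a_i=\bar\mu_iL_i$ and $q_i(z)=z^2+L_iz+K_iL_i$. All the poles of $\mu$ have negative real part, and $\mu(\infty)$ is finite. Let $\mathbb H$ be the open upper half-plane and $\overline{\mathbb H}$ its closure in the Riemann sphere. Arguments are taken in $[0,\pi]$.

\smallskip
{\em Step 1: at most $n$ inverse branches.} If ${\rm Im}\,w<0$, the equation $\mu(z)=w$ has no root in $\mathbb R\cup\{\infty\}$. The number $d$ of its roots in $\mathbb H$ is therefore independent of $w$. Take $w=-iR$ with $R\to+\infty$, so that the roots tend to the poles.
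\begin{itemize}
\item[-] A pole in $\mathbb H$ is simple and attracts one root.
\item[-] A real double pole $p$ with leading coefficient $\rho$ attracts the roots $p\pm\sqrt{i\rho/R}\,(1+o(1))$. Exactly one is in $\mathbb H$.
\item[-] A real simple pole $p$ with residue $\rho$ attracts the root $p+i\rho/R+o(1/R)$. It is in $\mathbb H$ only if $\rho>0$.
\end{itemize}
A Monod term has a negative residue. If $q_i$ has two distinct real roots, the residue $a_ip/q_i'(p)$ is positive only at the smaller one. So a pole that contributes to $d$ is, for some $i\le n$, the root of $q_i$ in $\mathbb H$, its double root, or its smaller real root. Hence $d\le n$.

Choose a strip $-\eta<{\rm Im}\,w<0$ containing no critical value of $\mu$. On it, the roots in $\mathbb H$ are holomorphic functions $z_1(w),\dots,z_d(w)$. Each extends continuously to the real axis, with values in $\overline{\mathbb H}$, because its cluster set at $t\in\mathbb R$ is a connected subset of the finite set $\mu^{-1}(t)$. We have $\mu(z_j(t))=t$, so $z_j$ is injective on $\mathbb R$ and avoids the poles. It is analytic outside a finite set.

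\smallskip
{\em Step 2: a branch visits the positive axis only once.} The residue of $\mu(z)/z$ at a pole $p\in\mathbb H$ is a sum of numbers $a_i/(p-\bar p)$, so it is purely imaginary. Thus
\[
U(z)={\rm Im}\int_0^z\frac{\mu(\zeta)}{\zeta}\,d\zeta
\]
is single-valued on the closed upper half-plane deprived of the poles, the path being taken in that set. It vanishes on $[0,\infty)$. Integration along a large circle gives $U(z)=\mu(\infty)\arg z+O(1/|z|)$. It follows that
\[
W(z)={\rm Re}\,\mu(z)\,\arg z-U(z)
\]
extends continuously to $0$ and $\infty$, and vanishes on $[0,\infty]$. For all but finitely many $t$,
\begin{equation}\label{monotone}
\frac{d}{dt}W(z_j(t))=\arg z_j(t)+t\,{\rm Im}\frac{z_j'(t)}{z_j(t)}-{\rm Im}\frac{t\,z_j'(t)}{z_j(t)}=\arg z_j(t)\ge0 .
\end{equation}
If $z_j(t_1)$ and $z_j(t_2)$ belong to $[0,\infty]$, the continuous function $W(z_j(\cdot))$ vanishes at $t_1$ and $t_2$. Then (\ref{monotone}) forces $z_j(t)\in[0,\infty]$ for all $t$ in between. So $J_j=\{t\,|\,z_j(t)\in[0,\infty]\}$ is an interval, possibly empty or reduced to a point, on which $z_j$ is monotonic.

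\smallskip
{\em Step 3: counting.} Let $s_1<\dots<s_e$ be the positive zeros of $\mu'$, with multiplicities $\nu_i$. They cut $(0,\infty)$ into $e+1$ open intervals, to which we give the sign of $\mu'$. In a real local coordinate $\zeta$ at $s_i$, we have $\mu=\mu(s_i)\pm\zeta^{\nu_i+1}$. The upper half of a neighborhood of $s_i$ thus splits into $\nu_i+1$ sectors, on which the signs of ${\rm Im}\,\mu$ alternate. The two outer sectors have the signs of the adjacent intervals. List the intervals and the inner sectors from left to right. The list has $1+\sum\nu_i$ items of alternating signs, and the first is positive since $\mu'(0)>0$.

Each negative item determines a branch $z_j$, namely the inverse of $\mu$ on that sector, or just above that interval. For an interval, the branch runs along the interval, and at an end point $s_i$ it leaves along the non-real side of the outer sector. By Step 2, $z_j(J_j)$ is exactly the closure of the interval. For an inner sector at $s_i$, both sides are non-real, so $z_j(J_j)=\{s_i\}$. Different sectors at the same point give different branches. Distinct negative items therefore give distinct branches, and there are at most $n$ negative items.

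Each local maximum is the left end of a negative interval, which gives the first claim. The list has at most $2n+1$ items. If $m=0$, its last item is negative and it has at most $2n$ items. \eproof

\section{Growth functions with prescribed singular arcs}
\label{sec-prescribed}

A function is called \emph{positive real} if it is holomorphic with positive real part on ${\rm Re}\,S>0$, and real on $(0,\infty)$. The reciprocal of each term of (\ref{mu}) is positive real, hence so is $\mu$.

For a positive real $\mu$, the function $\arg\mu(e^{x+i\theta})$ is harmonic for $|\theta|<\pi/2$, bounded by $\pi/2$, and zero for $\theta=0$. Differentiating at $\theta=0$ the Poisson formula of the strip $0<\theta<\pi/2$ gives a form of Bode's gain-phase relation \cite{Bode}:
\begin{equation}\label{bode}
\frac{d}{dx}\log\mu(e^x)=(\omega*h)(x),\qquad \omega(x)=\frac1{2\cosh^2x},\qquad h(y)=\frac2\pi\arg\mu(ie^y)\in[-1,1].
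\end{equation}
We use the following classical property of this kernel (see \cite[Chapter 5]{Karlin}).

\head{Rule of signs.} Let $\sigma\ne0$ be a finite combination of point masses, or a step function, with $s$ changes of sign. Then $\omega*\sigma$ has at most $s$ real zeros counted with multiplicity. If it has exactly $s$, its sign near $-\infty$ is the leftmost sign of $\sigma$.

\medskip
Indeed, $\omega(x-y)=2ut\int_0^\infty e^{-u\lambda}e^{-t\lambda}\lambda\,d\lambda$ with $u=e^{2x}$ and $t=e^{2y}$. Each of the two Laplace transforms obeys the Descartes--Laguerre rule, and reverses the order of the signs in the case of equality.

For $\tau_1<\dots<\tau_N$, let $h_\tau$ be the function with values $\pm1$ that starts with $+1$ and changes sign at each $\tau_i$. Then
\begin{equation}\label{gtau}
g_\tau(x):=(\omega*h_\tau)(x)=1+\sum_{i=1}^N(-1)^i\big(1+\tanh(x-\tau_i)\big),\qquad
\frac{\partial g_\tau}{\partial\tau_i}=2(-1)^{i-1}\omega(x-\tau_i).
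\end{equation}
With $t_i=e^{2\tau_i}$, we have $g_\tau(x)=\frac d{dx}\log\mu_\tau(e^x)$, where
\begin{equation}\label{foster}
\mu_\tau(S)=S\prod_{i=1}^N(S^2+t_i)^{(-1)^i}=A_0S+\sum_{i\ {\rm odd}}\frac{A_iS}{S^2+t_i}.
\end{equation}
Here $A_0=1$ for even $N$, $A_0=0$ for odd $N$, and $A_i=\prod_{l\ne i}(t_l-t_i)^{(-1)^l}>0$ for odd $i$. So $\mu_\tau$ is positive real, has degree $N+1$, and is imaginary on the imaginary axis. These are Foster's reactance functions \cite{Foster}.

A \emph{configuration} $C$ is a list of $N\ge1$ real numbers, repetitions allowed. Vanishing on $C$ is always understood with multiplicity. The next statement is the real case of the Nehari--Heins theorem. We recall its proof by perfect splines, in the manner of \cite{MRW}, because inequality (\ref{signE}) is needed later.

\head{Proposition 2.} For each configuration $C$ there is a unique $\tau=(\tau_1<\dots<\tau_N)$ such that $g_\tau$ vanishes on $C$. It depends continuously on $C$. Write $g_C=g_\tau$ and $\mu_C=\mu_\tau$. Then $g_C$ has no further real zero, and
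\begin{equation}\label{domination}
|\omega*h|\le|g_C|\ \mbox{ on }\mathbb R\quad\mbox{whenever $|h|\le1$ and $\omega*h$ vanishes on $C$.}
\end{equation}

\bproof The vanishing of $\omega*h$ on $C$ means that $h$ is orthogonal to $N$ integrable functions $\omega^{(s)}(c-\cdot)$. The Hobby--Rice theorem \cite{HR} states that any $N$ integrable functions are orthogonal to some $h=\pm1$ with at most $N$ changes of sign. By the rule of signs, $h$ has exactly $N$ changes and $\omega*h$ has no further zero. Up to sign, $h=h_\tau$.

Let ${\cal U}$ be the span of the $N$ functions $\omega(\cdot-\tau_i)$. A nontrivial combination has at most $N-1$ zeros. So for every smooth $\phi$ there is a unique $\Pi\phi\in{\cal U}$ such that $\phi-\Pi\phi$ vanishes on $C$. Put
\[
E(\cdot,y)=\omega(\cdot-y)-\Pi\,\omega(\cdot-y).
\]
If $y$ is not one of the $\tau_i$, this combination of $N+1$ translates of $\omega$ has $N$ zeros. It therefore has no further zero, and its coefficients alternate. The coefficient at $y$ is $1$, so the leftmost one has the sign $h_\tau(y)$. Since $g_\tau(-\infty)=1$, we obtain
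\begin{equation}\label{signE}
g_\tau(x)\,E(x,y)\,h_\tau(y)\ge0 .
\end{equation}
If $\omega*h$ vanishes on $C$, then $(\omega*h)(x)=\int E(x,y)h(y)\,dy$. For $h=h_\tau$ this gives $|g_\tau(x)|=\int|E(x,y)|\,dy$, and (\ref{domination}) follows. Two solutions $g_\tau$ have the same modulus by (\ref{domination}). Being analytic with the same limit at $-\infty$, they coincide, and so do their parameters $\tau$.

Finally, let $C_l\to C$. Along a subsequence, the corresponding $\tau_i$ converge in $[-\infty,\infty]$. The step functions then converge almost everywhere to some $h=\pm1$, and the convolutions converge with all their derivatives, locally uniformly. So $\omega*h$ vanishes on $C$, and $h$ has $N$ changes of sign. The limits of the $\tau_i$ are thus finite and distinct, and uniqueness gives continuity. \eproof

\head{Proposition 3.} Let $0<s_1<\dots<s_{2n-1}$ and $C=(\log s_j)_j$. There are sums of $n$ Haldane functions whose positive critical points are exactly the $s_j$, with maxima for odd $j$ and minima for even $j$. They can be taken arbitrarily close to $\mu_C$, uniformly on compact subsets of $(0,\infty)$.

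\medskip
\bproof With $N=2n-1$ and the notation of (\ref{foster}), set
\[
\mu_{\tau,\eta}(S)=\sum_{i\ {\rm odd}}\frac{A_iS}{S^2+\eta S+t_i}.
\]
For $\eta>0$ this is a sum of $n$ Haldane functions. Consider the $N$ equations $s_j\mu_{\tau,\eta}'(s_j)/\mu_{\tau,\eta}(s_j)=0$. At $\eta=0$ they read $g_\tau(\log s_j)=0$, and Proposition 2 solves them. Their Jacobian with respect to $\tau$ is invertible, by (\ref{gtau}) and the rule of signs. The implicit function theorem gives nearby solutions for small $\eta>0$. By Proposition 1, the $s_j$ are simple zeros of the derivative, and there is no other. \eproof

All $n$ arcs can also belong to the optimal synthesis of one reactor. To see this, take $M_0=0$ and let $\Phi(S)=\int_{S_{ref}}^S\frac{ds}{\mu(s)(S_{in}-s)}$. Then $\frac d{dt}\Phi(S)=-1+Q/(V\mu(S))$, so any trajectory satisfies
\begin{equation}\label{time0}
T=\Phi(S_0)-\Phi(S(T))+\int_0^T\frac{\dot V}{V\mu(S)}\,dt .
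\end{equation}

\head{Corollary 1.} Let $S_{ref}<\bar S_1<\dots<\bar S_n<S_{in}$. There is a sum of $n$ Haldane functions with ${\cal M}=\{\bar S_1,\dots,\bar S_n\}$ and the following property. If $M_0=0$, Assumption 3 holds and $V_0<V_{max}$ is close enough to $V_{max}$, then for each $j$ the feedback $Q_{\bar S_j}$ gives the unique optimal trajectory from $(\bar S_j,V_0)$.

\medskip
\bproof Let $C$ contain $\log\bar S_j$ twice for $j<n$, and $\log\bar S_n$ once. Then $\mu_C$ is strictly increasing on $(0,\bar S_n]$. Move one copy of each double point slightly to the right. Propositions 2 and 3 give a sum $\mu$ with the required maxima and $\mu(\bar S_1)<\dots<\mu(\bar S_n)$.

Since $Z$ increases, trajectories from $(\bar S_j,V_0)$ satisfy $S\le S_{in}-(S_{in}-\bar S_j)V_0/V_{max}$. For $V_0$ close to $V_{max}$, the point $\bar S_j$ is the unique maximizer of $\mu$ in that range. By (\ref{time0}), the time to reach the target is at least $\Phi(\bar S_j)+\log(V_{max}/V_0)/\mu(\bar S_j)$. Equality holds exactly when $S(T)=S_{ref}$ and $Q=0$ for almost every time at which $S\ne\bar S_j$. Such a trajectory can neither rise above $\bar S_j$ nor return to it from below, so it is given by (\ref{feedback}). \eproof

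\section{A sharp bound on the variation of the growth function}
\label{sec-variation}

Fix $0<a<b$, and put $\alpha=\log a$, $\beta=\log b$ and
\[
\Lambda(C)=\int_\alpha^\beta|g_C(x)|\,dx .
\]
By (\ref{bode}) and (\ref{domination}), $\Lambda(C)$ bounds the total variation on $[a,b]$ of $\log\mu$, for every positive real $\mu$ whose derivative vanishes on $e^C$. We show first that $\Lambda$ has no maximizer with an interior point.

\head{Proposition 4.} Let $C$ maximize $\Lambda$ among the configurations of $N$ points of $[\alpha,\beta]$, or among those which moreover contain $\alpha$ and $\beta$. Then $C$ has no point in $(\alpha,\beta)$.

\medskip
\bproof Let $c_j$ be the distinct points of $C$ and $\nu_j$ their multiplicities. We vary the $c_j$ with the $\nu_j$ fixed, and write $g=g_C$ and $\partial_j=\partial/\partial c_j$. Interpolation on $C$ from ${\cal U}$ is uniquely solvable, so $\tau$ is analytic in $(c_j)$ by the implicit function theorem.

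\smallskip
{\em Step 1: first derivatives.} Write $g=H\prod_j(x-c_j)^{\nu_j}$, where $H$ is analytic and does not vanish. Put
\[
P_{ij}=\partial_j\tau_i,\qquad v_j=\partial_jg=2\sum_i(-1)^{i-1}P_{ij}\,\omega(\cdot-\tau_i),\qquad
\rho_j=\frac{v_j}{g}=\frac{\partial_jH}{H}-\frac{\nu_j}{x-c_j}.
\]
The function $v_j$ is a nonzero element of ${\cal U}$. It vanishes on $C$ deprived of one copy of $c_j$, which makes $N-1$ zeros. It has no further zero, so $\rho_j$ does not vanish, and
\begin{equation}\label{signrho}
\rho_j(x)>0\ \mbox{ for }x<c_j,\qquad \rho_j(x)<0\ \mbox{ for }x>c_j .
\end{equation}
In particular $v_j>0$ near $-\infty$. By the rule of signs, its coefficients alternate and the first is positive. Hence $P_{ij}>0$ for all $i$ and $j$.

\smallskip
{\em Step 2: mixed derivatives.} Let $l\ne j$. We have $\partial_lv_j=g(\rho_j\rho_l+\partial_l\rho_j)$. Neither $\partial_l\rho_j$ nor $\rho_j\rho_l-\rho_l(c_j)\rho_j-\rho_j(c_l)\rho_l$ has a real pole. Therefore
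\[
\Pi\,\partial_lv_j=\rho_l(c_j)v_j+\rho_j(c_l)v_l .
\]
On the other hand, differentiating the expansion of $v_j$ gives
\[
\partial_lv_j-\Pi\,\partial_lv_j=2\sum_i(-1)^{i-1}P_{ij}P_{il}\,\frac{\partial E}{\partial y}(\cdot,\tau_i).
\]
Now $E(\cdot,\tau_i)=0$, and $h_\tau=(-1)^i$ just to the right of $\tau_i$. So (\ref{signE}) gives $(-1)^{i-1}g\,\frac{\partial E}{\partial y}(\cdot,\tau_i)\le0$. Since the $P_{ij}$ are positive,
\begin{equation}\label{mixed}
\sgn(g)\,\partial_lv_j\le\sgn(g)\big(\rho_l(c_j)v_j+\rho_j(c_l)v_l\big).
\end{equation}

{\em Step 3: invariance by translation.} By (\ref{signrho}),
\[
F_l:=\partial_l\Lambda=\int_\alpha^\beta\sgn(g)\,v_l\,dx=\int_\alpha^\beta\sgn(c_l-x)\,|v_l|\,dx .
\]
Thus $F_l<0$ if $c_l=\alpha$ and $F_l>0$ if $c_l=\beta$. If $c_l$ is interior, $F_l=0$ by maximality.

Suppose that $c_j$ is interior. Regard $F_j=\int_\alpha^{c_j}|v_j|-\int_{c_j}^\beta|v_j|$ as a function of the independent variables $\alpha$, $\beta$ and $(c_l)$. It is of class $C^1$ near the point considered, because $v_j$ is analytic with finitely many zeros. It is unchanged when all its variables are translated together. Consequently
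\begin{equation}\label{translation}
\partial_jF_j=|v_j(\alpha)|+|v_j(\beta)|-\sum_{l\ne j}\partial_lF_j .
\end{equation}
For $l\neq j$, inequality (\ref{mixed}) and $F_j=0$ give
\[
\partial_lF_j=\int_\alpha^\beta\sgn(g)\,\partial_lv_j\,dx\le\rho_j(c_l)F_l .
\]
The right-hand side is zero if $c_l$ is interior. By (\ref{signrho}), it is negative if $c_l$ is an end point. So every term of (\ref{translation}) contributes a nonnegative amount. One contribution is positive: either $\beta$ is one of the $c_l$, or $v_j(\beta)\ne0$. Hence $\partial_j^2\Lambda>0$, which is impossible at a maximum. \eproof

Let $r=(b-a)/(b+a)$, and let $\xi_N$ be the positive root of
\begin{equation}\label{xi}
\xi^2-N(1-r^2)\,\xi-r^2=0 .
\end{equation}
Note that $\xi_N>1$ for $N\ge2$.

\head{Proposition 5.} Let $\mu$ be positive real, and let $\mu'$ have at least $N\ge1$ zeros in $[a,b]$, counted with multiplicity. Then
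\begin{equation}\label{var1}
\int_a^b\frac{|\mu'(S)|}{\mu(S)}\,dS\le\log\frac{1+r^{N+1}}{1-r^{N+1}} .
\end{equation}
If moreover $N\ge2$ and $\mu'(a)=\mu'(b)=0$, then
\begin{equation}\label{var2}
\int_a^b\frac{|\mu'(S)|}{\mu(S)}\,dS\le\log\frac{\xi_N+r^{N+1}}{\xi_N-r^{N+1}} .
\end{equation}
Equality holds for $\mu_C$, with $C=(\alpha,\dots,\alpha)$ in (\ref{var1}) and $C=(\alpha,\dots,\alpha,\beta)$ in (\ref{var2}).

\medskip
\bproof It suffices to bound $\Lambda$ on the two sets of configurations of Proposition 4. The maxima exist by continuity. We may thus assume that $C$ consists of $p$ copies of $\alpha$ and $q$ copies of $\beta$, where $p+q=N$, and where $p,q\ge1$ in the case of (\ref{var2}). Then $\mu_C$ is monotonic on $[a,b]$. Put
\[
z=\frac{b-S}{b+S},\qquad f(z)=\pm\frac{\mu_C(S)-\mu_C(a)}{\mu_C(S)+\mu_C(a)},\qquad\psi(z)=\frac{1-rz}{r-z},
\]
the sign being chosen so that $\gamma=f(0)>0$. We have $\Lambda(C)=\log\frac{1+\gamma}{1-\gamma}$. The function $f$ is a Blaschke product of degree $N+1$. It has a zero of order $p+1$ at $r$, and $f(z)=\gamma+O(z^{q+1})$. So $B=f\psi^{p+1}$ is a Blaschke product of degree $q$.

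Let $u(z)=\sum_{j=0}^q(rz)^j$ and $G_j=1+r^2+\dots+r^{2j}$. The coefficient of $z^q$ in $Bu^2$ is at most the mean of $|u|^2$ on the unit circle, which is $G_q$. It equals the coefficient of $z^q$ in $\gamma\psi^p/((r-z)(1-rz))$. With $\epsilon=1-r^2$,
\[
r\psi(z)=1+\epsilon\sum_{j\ge1}(z/r)^j,\qquad\frac r{(r-z)(1-rz)}=\sum_{j\ge0}G_j(z/r)^j .
\]
All these coefficients are positive, so $\gamma\,r^{-N-1}\big(G_q+p\epsilon\sum_{j<q}G_j\big)\le G_q$. Moreover
\[
(1+r^2)\sum_{j<q}G_j-qG_q=\sum_{i=1}^q(q+1-2i)r^{2i}\ge0,
\]
as one sees by pairing $i$ with $q+1-i$. We obtain
\begin{equation}\label{twopoint}
\frac{r^{N+1}}\gamma\ge1+\frac{pq\,\epsilon}{2-\epsilon}.
\end{equation}
In particular $\gamma\le r^{N+1}$, which is (\ref{var1}). If $q=0$, then $B$ is a constant of modulus one and $\gamma=r^{N+1}$.

For (\ref{var2}) we must prove $r^{N+1}/\gamma\ge\xi_N$. If $q=1$, then $B$ is an automorphism of the disc, so $|B'(0)|=1-|B(0)|^2$. Here $B(0)=\gamma r^{-N}$ and $B'(0)=B(0)N\epsilon/r$. This says exactly that $r^{N+1}/\gamma=\xi_N$. The case $p=1$ follows by the reflection $x\mapsto\alpha+\beta-x$, which preserves $\Lambda$ because $\omega$ is even.

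If $p,q\ge2$, then $N\ge4$ and $pq\ge2(N-2)$. By (\ref{twopoint}), it suffices to show $1+y\ge\xi_N$ for $y=2(N-2)\epsilon/(2-\epsilon)$. Since $y\ge(N-2)\epsilon(1+\epsilon/2)$,
\[
2+y-N\epsilon\ge2-2\epsilon+\epsilon^2\ge\tfrac34(2-\epsilon).
\]
The value of the polynomial (\ref{xi}) at $1+y$ is therefore
\[
y(2+y-N\epsilon)-(N-1)\epsilon\ge\tfrac32(N-2)\epsilon-(N-1)\epsilon\ge0,
\]
so that $1+y\ge\xi_N$. \eproof

\section{The time lost on a wrong arc}
\label{sec-loss}

\head{Proposition 6.} Let Assumptions 1, 2 and 3 hold, with any $n$ and $m$. Put $k={\rm card}\,{\cal M}$ and $r=(b-a)/(b+a)$. For every initial state and every set-point $\bar S\in[a,b]$,
\begin{equation}\label{loss1}
T_{\bar S}\le\frac{1+r^{2k}}{1-r^{2k}}\;T^\star .
\end{equation}
If $k\ge2$, $a=\min{\cal M}$ and $b=\max{\cal M}$, then
\begin{equation}\label{loss2}
T_{\bar S}\le\frac{\xi_{2k-1}+r^{2k}}{\xi_{2k-1}-r^{2k}}\;T^\star .
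\end{equation}
Neither factor can be replaced by a smaller one depending only on $k$, $a$ and $b$. This remains true if one considers only sums of $k$ Haldane functions with $M_0=0$ and, in (\ref{loss2}), only set-points $\bar S\in{\cal M}$.

\medskip
\bproof Let $\Gamma=\max_{[a,b]}\mu/\min_{[a,b]}\mu$. The $k$ maxima and the minima between them give $2k-1$ zeros of $\mu'$ in $[a,b]$. By Proposition 5, $\Gamma$ is at most the factor in (\ref{loss1}), respectively (\ref{loss2}). We show that $T_{\bar S}\le\Gamma T^\star$.

By (\ref{clock}), trajectories can be parameterized by $Z$. Let $(\hat S,\hat V)$ be the trajectory of (\ref{feedback}). It runs from $Z_0=V_0(S_{in}-S_0)$ to $Z_f=V_{max}(S_{in}-S_{ref})$. Let $(S,V)$ be any trajectory from the same state that reaches the target, at a time $T$. It ends with $Z\ge Z_f$, so
\[
T_{\bar S}=\int_{Z_0}^{Z_f}\frac{dZ}{(M_0+Z)\mu(\hat S(Z))},\qquad T\ge\int_{Z_0}^{Z_f}\frac{dZ}{(M_0+Z)\mu(S(Z))}.
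\]
It is enough to check $\mu(S)\le\Gamma\mu(\hat S)$ at each $Z$. Recall that $S=S_{in}-Z/V$ increases with $V$.
\begin{itemize}
\item[-] If $\hat S\in[a,b]$, this holds because the maximum of $\mu$ on $[0,S_{in}]$ is attained in $[a,b]$.
\item[-] If $\hat S>b$, the feedback has not yet opened the pump. Then $V\ge V_0=\hat V$, so $S\ge\hat S$ and $\mu(S)\le\mu(\hat S)$.
\item[-] If $\hat S<a$, either $\hat V=V_{max}$ or the feedback has used $Q_{max}$ from the start. In the second case, $\hat V$ satisfies with equality the scalar inequality
\[
\frac{dV}{dZ}\le\frac{Q_{max}}{(M_0+Z)\,\mu(S_{in}-Z/V)},
\]
which every trajectory obeys, and the comparison theorem applies. In both cases $V\le\hat V$, so $S\le\hat S$ and $\mu(S)\le\mu(\hat S)$.
\end{itemize}
This proves (\ref{loss1}) and (\ref{loss2}).

For sharpness, take $M_0=0$ and $S_0=b$, with $Q_{max}$ large enough for Assumption 3. By (\ref{time0}),
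\[
T_{\bar S}=\Phi(b)+\frac{\log(V_{max}/V_0)}{\mu(\bar S)}\qquad\mbox{for }\bar S\in\{a,b\}.
\]
Thus $T_a/T_b\to\mu(b)/\mu(a)$ as $V_0\to0$, while $T^\star\le\min(T_a,T_b)$.

Let $N=2k-1$. For $C=(\alpha,\dots,\alpha)$, the function $\mu_C$ decreases on $[a,b]$, and $\mu_C(a)/\mu_C(b)$ is the factor in (\ref{loss1}). For $C=(\alpha,\dots,\alpha,\beta)$, it increases on $[a,b]$, and $\mu_C(b)/\mu_C(a)$ is the factor in (\ref{loss2}). In each case, keep one copy of $\alpha$ and move the others slightly to the right, so that all the points are distinct. Propositions 2 and 3 give sums of $k$ Haldane functions, with exactly $k$ maxima, all in $[a,b]$, whose ratio is as close as desired to that of $\mu_C$. In the second case the extreme maxima are $a$ and $b$. The set-point $b$ in the first case, and the singular arc $S=a$ in the second, prove the claim. \eproof

\head{Example 1.} Take two singular arcs with $b=2a$. Then $r=1/3$ and $\xi_3=(4+\sqrt{17})/3$. Under Assumptions 1--3, either arc gives a time within $0.92\%$ of the minimum, for every initial state and any number of pathways. Table \ref{tab} gives further values. For fixed $k$ and $b/a\to\infty$, the factor in (\ref{loss2}) is equivalent to $b/((4k-2)a)$, so the choice between widely separated arcs can be costly.

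\begin{table}[htbp]
\caption{\label{tab}Worst excess time, in percent, when following one of $k$ singular arcs}
\centering
\begin{tabular}{cccc}
\toprule
$\max{\cal M}/\min{\cal M}$&$k=2$&$k=3$&$k=4$\\
\midrule
2&0.916&0.0614&0.00489\\
3&5.45&0.822&0.148\\
10&89.2&35.5&16.9\\
\bottomrule
\end{tabular}
\end{table}

\head{Example 2.} The results also give tests of the model. By Proposition 1, a growth curve with three peaks requires at least three inhibited pathways. Suppose now that a curve has two peaks at concentrations in the ratio three, and that the valley between them lies $6\%$ below the higher one. By (\ref{var2}), this curve is not of the form (\ref{mu}) for any $n$ and $m$.

\section{Conclusion}
\label{sec-conclusion}

A growth function made of $n$ Haldane pathways and any number of Monod pathways has at most $n$ singular arcs. Their positions are arbitrary, and all of them can be globally optimal in the same reactor. The growth rates on these arcs, however, are strongly constrained. Under Assumptions 1--3, this gives the exact worst-case loss of a set-point strategy, in terms of the number of maxima and an interval that contains them. The time estimates rely on a common yield and on a pump that does not saturate, and we have not studied the loss when either hypothesis fails.

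\end{document}
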